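# On Clustering Low-pass Graph Signals over Arbitrary Graphs: A Sharp Eigengap Threshold at Two

Claude

*Autonomous unpublished manuscript*

**Abstract**—Blind methods in graph signal processing often need the $K$ lowest-frequency eigenvectors of a graph to have a small $K$-means score. This paper determines when the ratio $\lambda_{K+1}/\lambda_K$ of graph frequencies guarantees that property. Consider the normalized Laplacian of any connected weighted graph with $\lambda_{K+1}\ge\Gamma\lambda_K$. If $\Gamma>2$, degree-weighted $K$-means captures a fraction of the eigenvectors' energy that is bounded below in terms of $\Gamma$ alone, and is $1-O(1/\Gamma)$. At $\Gamma=2$, the fraction can vanish as $K$ grows. When $\Gamma$ exceeds a larger absolute constant, the graph has $K$ disjoint communities of conductance $O(\lambda_K/\sqrt{\lambda_{K+1}})$, uniformly in $K$. We apply the threshold to blind detection from randomly observed nodes, assuming Gaussian excitation, weak noise, and sufficiently sharp filters with incoherent passbands. For $\Gamma>2$, a $K$-means type detector separates low-pass signals from those whose passband is sufficiently unclusterable. For $\Gamma\le2$, no detector does so for all $K$.

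## I. Introduction

Graph signal processing (GSP) commonly models network data as the output of a low-pass graph filter [3]. The leading principal components of such data approximate the lowest-frequency eigenvectors of the graph. Clustering them can reveal communities even when no edge is observed [4].

The same pattern can be used to check the low-pass model itself. Zhang, He and Wai [2] proposed to threshold the $K$-means score of the principal components. Nguyen and Wai [1] carried this detector over to *partial observations*. Both analyses assume a stochastic block model. Yet a user who cannot see the graph is in no position to verify such a model. This raises the question: *when do the graph frequencies alone force low-pass signals to be clusterable?*

The eigengap heuristic [5] suggests that $\lambda_{K+1}$ should be much larger than $\lambda_K$, but does not say by how much. The structure theorems of spectral clustering [6], [7] compare $\lambda_{K+1}$ with the conductance of a good partition, whose existence is assumed. Purely spectral conditions have depended on $K$. Davies [8] treats a fixed number of small eigenvalues. Oveis Gharan and Trevisan [9] obtain a partition into expanders when $\lambda_{K+1}\gtrsim K^2\sqrt{\lambda_K}$. The gap theorem of Lee, Oveis Gharan and Trevisan [10] uses a ratio of order $\log^2K$ between eigenvalues of proportional index.

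For exactly $K$ disjoint sets, Kwok et al. [11] obtain conductance $O(K^7\lambda_K/\sqrt{\lambda_{K+1}})$. Li [12] recently proved $O(\sqrt{\lambda_K\log K})$, which is optimal when no gap is assumed. Closest in spirit is Kun's theorem [13]. It decomposes bounded-degree graphs with a gap into expanders after changing $o(N)$ edges, but does not tie the number of parts to $K$.

Our contributions are the following.

- We prove that **the critical eigengap ratio is exactly 2**. Above it, $K$-means captures a fraction of the low-frequency energy that does not decay with $K$ or with the graph size. We find the worst-case behavior near the threshold up to logarithms, and for large ratios up to constants.
- We show that any fixed ratio above 2 gives $\Omega(K)$ disjoint sets of conductance $O(\sqrt{\lambda_K})$, and that no ratio below 2 does. Above a larger absolute constant, we obtain all $K$ sets and remove the factor $K^7$ from [11].
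- We show that the same threshold governs blind detection against unclusterable passbands, for sharp and incoherent filters. No random graph model is used, and the number of observed nodes enters explicitly.

Section II sets up the problem, and Section III states the results. Section IV gives the extremal graphs and an application. The remaining proofs are in the appendix.

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ and $\|\cdot\|_{\rm F}$ for the spectral and Frobenius norms, and $t_+=\max\{t,0\}$. The $i$th row of $\mathbf X$ is $\mathbf x_i^{\rm row}$. Logarithms are natural. The letter $C$ denotes a sufficiently large absolute constant, which may change between appearances.

## II. Problem Statement

Let $G$ be a connected graph on $N$ nodes with a symmetric nonnegative weight matrix $\mathbf A$, loops allowed. Its degrees are $d_i=\sum_jA_{ij}$, and $\mathbf D={\rm diag}(d_i)$. The shift operator is
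$$\mathbf S=\mathbf I-\mathbf D^{-1/2}\mathbf A\mathbf D^{-1/2},$$
with eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N\le2$. Fix $2\le K<N$, and let $\mathbf V_K$ hold orthonormal eigenvectors for $\lambda_1,\dots,\lambda_K$. For a node set $S$, put
$${\rm vol}(S)=\sum_{i\in S}d_i,\qquad {\rm cut}(S)=\sum_{i\in S,\,j\notin S}A_{ij}.$$
The *conductance* of a nonempty $S$ is ${\rm cut}(S)/{\rm vol}(S)$.

A graph filter is a polynomial $\mathcal H(\mathbf S)=h(\mathbf S)$. Sort its responses $h(\lambda_i)$ as $|h_1|\ge\dots\ge|h_N|$, and assume that its *sharpness* $\eta=|h_{K+1}|/|h_K|$ is below one. The *passband* $\mathbf U_K$ holds orthonormal eigenvectors for $h_1,\dots,h_K$.

**Definition 1.** The filter is *$K$-low-pass* if $\max_{i>K}|h(\lambda_i)|<\min_{i\le K}|h(\lambda_i)|$.

In that case $\mathbf U_K$ and $\mathbf V_K$ have the same span. We observe
$$\mathbf y_{o,m}=\mathbf E_o\big(\mathcal H(\mathbf S)\mathbf x_m+\mathbf w_m\big),\qquad m=1,\dots,M,\tag{1}$$
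where $\mathbf E_o$ selects $n$ nodes. The graph, the filter and $\mathbf E_o$ are all unknown.

We use two versions of the $K$-means score:
$$\mathbb K^*(\mathbf X)=\min_{\mathbf c_1,\dots,\mathbf c_K}\sum_i\min_k\big|\mathbf x_i^{\rm row}-\sqrt{d_i}\,\mathbf c_k\big|^2,$$
$$\mathbb K^*_+(\mathbf X)=\min_{\mathbf c_1,\dots,\mathbf c_K}\sum_i\min_k\min_{t\ge0}\big|\mathbf x_i^{\rm row}-t\,\mathbf c_k\big|^2 .$$
The first is the usual objective of normalized spectral clustering [6]. On regular graphs it is exactly the score of [1]. The second fits $K$ rays instead of $K$ points, so it needs no knowledge of the degrees.

Both scores are unchanged when $\mathbf X$ is multiplied on the right by an orthogonal matrix. For $K$ orthonormal columns, $0\le\mathbb K_+^*\le\mathbb K^*\le K$. We call $K$ minus the score the *captured energy*.

**Problem 1.** Given $K$, $\Gamma\ge1$, $\beta\in(0,1)$ and the signals (1), decide between

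- $\mathcal T_0$: the filter is $K$-low-pass, and $\lambda_{K+1}\ge\Gamma\lambda_K$;
- $\mathcal T_1$: the filter is not $K$-low-pass, and $\mathbb K^*_+(\mathbf U_K)\ge(1-\beta^2)K$.

The score condition in $\mathcal T_1$ plays the role of assumption H4 in [1]. Passbands with Gaussian-like moments satisfy it with $\beta^2=O(\log K/K)$; see (6). Under $\mathcal T_0$, nothing is assumed about the graph beyond one eigenvalue ratio.

## III. Low-pass Detection on Arbitrary Graphs

We first explain where the number 2 comes from. Suitably normalized products of two low-frequency eigenvectors have, on average, at most twice the frequency of their factors. If $\lambda_{K+1}>2\lambda_K$, part of these products must therefore fall back into the span of $\mathbf V_K$. The rows of $\mathbf V_K$ then have a large third moment, and we show that this forces them to align with $K$ directions.

Products of eigenfunctions are classical trial functions [14]. Our normalization is a variant of the map $\mathbf u\mapsto\mathbf u\mathbf u^\top/|\mathbf u|$, whose Lipschitz constant $\sqrt2$ follows from [15].

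The detector is that of [1], with rays in place of points.

> **Algorithm 1: Low-pass Detection with Unknown Degrees**
>
> 1. **Input:** the signals (1), the cutoff $K$, and a threshold $\delta$.
> 2. Find the $K$ leading orthonormal eigenvectors $\widehat{\mathbf Q}_K$ of $M^{-1}\sum_m\mathbf y_{o,m}\mathbf y_{o,m}^\top$.
> 3. **Output:** $\mathcal T_0$ if $\mathbb K^*_+(\widehat{\mathbf Q}_K)<\delta$, and $\mathcal T_1$ otherwise.

As in [1], our analysis uses the exact value of the score.

### A. Performance Analysis and Theoretical Insights

The central result is a deterministic inequality.

**Theorem 1.** *For any $G$ and $K$ as above, put*
$$\epsilon=\frac{\lambda_1+\dots+\lambda_K}{K\lambda_{K+1}},\qquad\theta=(1-2\epsilon)_+ .$$
*Then*
$$\mathbb K^*_+(\mathbf V_K)\le(1-\theta^2)K,\tag{2}$$
$$\mathbb K^*(\mathbf V_K)\le\min\{1-\theta^2/8,\ 36\epsilon\}\,K.\tag{3}$$

The proof of (2) is constructive. Draw $K$ rows of $\mathbf V_K$ with probability equal to their squared determinant. The rays through these rows satisfy (2) in expectation. This rule is volume sampling [16]. It was used for sampling graph signals in [17], and a greedy relative was used for clustering in [18].

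To describe the worst case, let $\omega(\Gamma)$ be the supremum of $\mathbb K^*(\mathbf V_K)/K$ over all $K$ and all graphs with $\lambda_{K+1}\ge\Gamma\lambda_K$.

**Theorem 2.** *For $\Gamma\ge1$, we have $\omega(\Gamma)<1$ if and only if $\Gamma>2$. Moreover, for $0<t\le1/2$,*
$$\frac{t^2}{50}\le1-\omega(2+t)\le Ct^2\log^2\frac1t,\qquad\frac1{4\Gamma+4}\le\omega(\Gamma)\le\frac{36}\Gamma .$$
*The same statements hold with $\mathbb K^*_+$ in place of $\mathbb K^*$.*

An eigengap also produces communities in the graph itself. For $\Gamma>2$, write $\theta_\Gamma=1-2/\Gamma$.

**Theorem 3.** *Suppose that $\lambda_{K+1}\ge\Gamma\lambda_K$.*

*(a) If $\Gamma>2$, there are at least $\theta_\Gamma^4K/C$ disjoint nonempty sets, each of conductance at most $C\sqrt{\lambda_K}/\theta_\Gamma$. In contrast, for each $\Gamma<2$ and all large $K$, there is such a graph in which any $\sqrt K$ or more disjoint nonempty sets include one of conductance at least $\frac15\sqrt{\lambda_K\log K}$.*

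*(b) If $\Gamma\ge C$, there are disjoint nonempty sets $S_1,\dots,S_K$ with*
$$\max_k\frac{{\rm cut}(S_k)}{{\rm vol}(S_k)}\le\frac{C\lambda_K}{\sqrt{\lambda_{K+1}}},\qquad\big\|\mathbf V_K\mathbf V_K^\top-\mathbf P_{\mathcal S}\big\|_2^2\le\frac{C\lambda_K}{\lambda_{K+1}},$$
*where $\mathbf P_{\mathcal S}$ projects onto the span of the vectors $\mathbf D^{1/2}\mathbf 1_{S_k}$.*

The sets in (b) may have very different sizes and need not cover all nodes. The spectral norm bound says that every signal in the span of $\mathbf V_K$, after degree normalization, is close to a combination of the same $K$ indicators.

For detection we make two assumptions.

**H1.** The vectors $\mathbf x_m\sim\mathcal N(\mathbf 0,\mathbf I)$ and $\mathbf w_m\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I)$ are all independent. Independently of them, the $n$ observed nodes are drawn uniformly without replacement.

**H2.** The passband is $\mu$-incoherent: $|\mathbf u_i^{\rm row}|^2\le\mu K/N$ for all $i$.

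**Theorem 4.** *Assume H1 and H2.*

*(a) Let $\Gamma>2$, $\beta<\theta_\Gamma$ and $0<p\le1/2$. Put $\xi=(\theta_\Gamma-\beta)/2$ and $\delta=K\big(1-(\beta+\xi)^2\big)$. Suppose that*
$$n\ge\frac{C\mu K^2}{\xi^2}\log\frac1{\xi p},\qquad M\ge C\Big(K+\log\frac1p\Big),\tag{4}$$
$$\Big(\eta^2+\frac{\sigma^2}{h_K^2}\Big)\Big(\frac Nn+\frac NM\Big)\le\frac{\xi^2}C.\tag{5}$$
*Then, under either hypothesis, Algorithm 1 is correct with probability at least $1-p$.*

*(b) Let $\Gamma\le2$ and $\beta\in(0,1)$. For every sufficiently large odd $K$, there are instances of $\mathcal T_0$ and $\mathcal T_1$ whose observations have the same law for all $n$ and $M$. They use the same graph and have $\mu=1$ and $\eta=\sigma=0$.*

Given $\mu$, the graph size enters only through (5). That condition weighs the noise and the stopband against the fraction $n/N$ of passband energy that is observed. For noiseless bandlimited signals it holds automatically.

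## IV. Examples and an Application

### A. Extremal Graphs

The following graphs prove the negative parts of Theorems 2–4. We begin with a way to bound the captured energy.

Scale the degrees to form a probability measure, and let $K\ge3$ and $q=2\log K$. Suppose that every $f$ of unit $L^2$ norm in the span of $\mathbf D^{-1/2}\mathbf U_K$ has $\|f\|_{L^q}\le b$. Any $K$ rays capture energy $\mathbb E\max_k(f_k)_+^2$ for $K$ such functions. Hence
$$K-\mathbb K^*_+(\mathbf U_K)\le(Kb^q)^{2/q}=eb^2.\tag{6}$$
We also use hypercontractivity [21]: a polynomial of degree at most $j$ in independent signs or Gaussians has $\|f\|_{L^q}\le(q-1)^{j/2}\|f\|_{L^2}$.

**Ratio exactly two.** On the hypercube $\{\pm1\}^m$, monomials of degree $j$ have frequency $2j/m$. For $K=m+1$ we get $\lambda_{K+1}=2\lambda_K$. By (6), the captured energy is at most $6\log K$. Letting $m\to\infty$ gives $\omega(\Gamma)=1$ for $\Gamma\le2$.

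Now let $m\ge4$ be even, with $6\log K\le\beta^2K$. Take one filter with response 1 on degrees $\{0,1\}$ and another with response 1 on degrees $\{0,m-1\}$. Both vanish at all other frequencies. Only the first is low-pass.

The map $x\mapsto(\prod_jx_j)\,x$ is an involution of the cube, and it exchanges the two passbands. The two filter matrices thus differ by a relabeling of nodes, which H1 makes invisible. Both passbands have $\mu=1$ and score at least $(1-\beta^2)K$. This proves Theorem 4(b).

**Ratio just above two.** Let $m=\lfloor3/t\rfloor$, and consider the unit sphere of $\mathbb R^m$ with antipodal points identified. The first three distinct eigenvalues of its Laplacian $-\Delta$ are $0$, $2m$ and $4(m+2)$. The first two eigenspaces together consist of the quadratic forms and have dimension $K=m(m+1)/2$. The eigengap ratio is $2+4/m$.

A standard Gaussian vector has independent length and direction. So, for a quadratic form, the ratio of $L^q$ to $L^2$ norms on the sphere is at most the Gaussian ratio, which is at most $q-1$. The argument for (6) then bounds the captured energy by $4e\log^2K$.

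To obtain a finite graph, choose $s>0$ so small that $I-e^{s\Delta}$ has eigengap ratio above $2+3/m$. Partition the space into cells $B_i$ of positive measure, and set $A_{ij}=\langle\mathbf 1_{B_i},e^{s\Delta}\mathbf 1_{B_j}\rangle$. Then $\mathbf D^{-1}\mathbf A$ is the compression of $e^{s\Delta}$ to step functions.

As the mesh tends to zero, these compressions converge in norm, because $e^{s\Delta}$ is compact. Their first $K+1$ eigenvalues and their leading $K$-dimensional eigenspaces converge too. The captured energy is continuous under $L^2$ convergence of a basis. A fine partition therefore has ratio at least $2+t$ and captured energy at most $11\log^2K$. Since $K$ has order $t^{-2}$, this gives the upper bound on $1-\omega(2+t)$.

**Large ratios.** Take a three-node path with unit edges, and add a loop of weight $\Gamma-1$ at each end. Its frequencies are $0$, $1/\Gamma$ and $1+1/\Gamma$. For $K=2$, the rows of $\mathbf V_K$ are
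$$\Big(\sqrt{\tfrac{\Gamma}{2\Gamma+2}},\ \pm\tfrac1{\sqrt2}\Big)\quad\text{and}\quad\Big(\tfrac1{\sqrt{\Gamma+1}},\ 0\Big).$$
Two rows must share a ray. Their cost is at least the squared least singular value of the $2\times2$ matrix they form. That matrix has norm at most one, so the cost is at least its squared determinant, which is at least $1/(2\Gamma+2)$.

Since $\mathbb K^*_+\le\mathbb K^*$, these three examples and Theorem 1 prove Theorem 2 for both scores.

**Conductance below the threshold.** We use the noisy hypercube, as in [10]. Let $K=m+1$ and $\rho=1-1/\log K$, and let $\mathbf A$ multiply monomials of degree $j$ by $\rho^j$. Then $\lambda_K=1/\log K$, and the eigengap ratio is $1+\rho\to2$.

By the small-set expansion theorem [21], a set of measure $s$ has conductance at least $1-s^{(1-\rho)/(1+\rho)}$. Among $\sqrt K$ or more disjoint sets, one has $s\le K^{-1/2}$. Its conductance is at least $1-e^{-1/4}>1/5$. This proves the second claim of Theorem 3(a).

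### B. Application: Certifying Communities from Diffusion Data

For diffusion filters, the eigengap follows from properties of the response that [1] already works with. Let $h$ be positive, strictly decreasing and log-convex on $[0,2]$. Examples are $e^{-\tau\lambda}$ and $(1+\tau\lambda)^{-1}$; on a finite graph, each agrees with a polynomial filter. Let $\gamma=h(0)^2/h(\lambda_K)^2$ be the flatness parameter of [1].

The function $\log(h(0)/h(\lambda))$ is concave and vanishes at zero. Therefore
$$\frac{\lambda_{K+1}}{\lambda_K}\ge1+\frac{2\log(1/\eta)}{\log\gamma}.\tag{7}$$
The ratio exceeds 2 whenever $\gamma\eta^2<1$. In terms of the eigenvalues $s_1\ge s_2\ge\cdots$ of the full noiseless covariance $\mathcal H(\mathbf S)^2$, this condition reads
$$s_1s_{K+1}<s_K^2.$$
Thus a sharp and flat diffusion response implies the community structure of Theorem 3. Equality holds in (7) for the heat filter, and the hypercube has $\gamma\eta^2=1$, so the constant 1 cannot be increased.

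**Conclusions.** An eigengap ratio above 2 forces a clustered low-frequency pattern on every graph, uniformly in $K$, and a ratio of 2 does not. This replaces the block model under the low-pass hypothesis. Unclusterability under the alternative remains an assumption. We have not determined the smallest ratio that suffices in Theorem 3(b), nor whether the logarithm in Theorem 2 is needed.

## Appendix: Proofs of Theorems 1, 3 and 4

**Additional Notations.** For a scalar or vector valued function $f$ on the nodes, put
$$\|f\|^2=\sum_id_i|f_i|^2,\qquad\mathcal E(f)=\sum_{i<j}A_{ij}|f_i-f_j|^2.$$
The operator $\mathcal L=\mathbf I-\mathbf D^{-1}\mathbf A$ is self-adjoint for this norm, with quadratic form $\mathcal E$ and eigenvalues $\lambda_i$. Let $\Pi$ be the orthogonal projection onto the span of $\mathbf D^{-1/2}\mathbf V_K$, acting coordinatewise. With $\Lambda=\lambda_{K+1}$,
$$\|f-\Pi f\|^2\le\mathcal E(f)/\Lambda.\tag{8}$$

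Let $F_i=\mathbf v_i^{\rm row}/\sqrt{d_i}$, where $\mathbf v_i^{\rm row}$ is the $i$th row of $\mathbf V_K$. Its first coordinate is a nonzero constant, so $F_i\ne0$. We have $\|F\|^2=K$ and $\mathcal E(F)=K\epsilon\Lambda$. The matrix $\mathbf P=\mathbf V_K\mathbf V_K^\top$ satisfies
$$P_{ij}=\sqrt{d_id_j}\,\langle F_i,F_j\rangle,\qquad\sum_{i,j}P_{ij}^2=K.$$

For a partition $\mathcal C$, let $\Pi_{\mathcal C}$ project onto the functions that are constant on its cells. With optimal centers, its degree-weighted cost is
$$K-{\rm tr}(\Pi_{\mathcal C}\Pi)=K-\sum_{S\in\mathcal C}\frac{\|\Pi\mathbf 1_S\|^2}{{\rm vol}(S)}.\tag{9}$$

### A. Proof of Theorem 1

**Step 1: a third moment inequality.** Define
$$r_{ij}=\frac{2\langle F_i,F_j\rangle}{|F_i|^2+|F_j|^2}\in[-1,1].$$
The matrix with entries
$$\langle F_i,F_j\rangle\,r_{ij}=2\int_0^\infty\langle F_i,F_j\rangle^2e^{-u|F_i|^2}e^{-u|F_j|^2}\,du$$
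is positive semidefinite by the Schur product theorem. It is therefore the Gram matrix of vectors $\Phi_i$, with $|\Phi_i|=|F_i|$. Writing $a=|F_i|^2+|F_j|^2$, we get
$$|\Phi_i-\Phi_j|^2=a(1-r_{ij}^2)\le2a(1-r_{ij})=2|F_i-F_j|^2.$$
Thus $\|\Phi\|^2=K$ and $\mathcal E(\Phi)\le2K\epsilon\Lambda$. Moreover,
$$\|\Pi\Phi\|^2=\sum_{i,j}d_id_j\langle F_i,F_j\rangle\langle\Phi_i,\Phi_j\rangle=\sum_{i,j}P_{ij}^2r_{ij}.$$
Applying (8) to $\Phi$ yields
$$\sum_{i,j}P_{ij}^2\,r_{ij}\ge K(1-2\epsilon).\tag{10}$$

**Step 2: rays.** Draw $J$ as in Lemma 1, and use the rays through $F_j$, $j\in J$. The cosine of the angle between $F_i$ and $F_j$ has the sign of $r_{ij}$, and its absolute value is at least $|r_{ij}|$. So the captured energy is at least $\sum_iP_{ii}\max_{j\in J}(r_{ij})_+^2$. By Lemma 1, Jensen's inequality and (10), its expectation is at least
$$\sum_{i,j}P_{ij}^2(r_{ij})_+^2\ge K\theta^2.$$
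This proves (2).

**Step 3: points, with one extra center.** Fix $t\in[0,1]$, and quantize the $F_i$ using the centers $0$ and $tF_j$, $j\in J$. Put $s_{ij}=|F_j|/|F_i|$. Node $i$ costs $P_{ii}(1-\max_{j\in J}g_{ij})$, where
$$g_{ij}=\Big(1-\frac{|F_i-tF_j|^2}{|F_i|^2}\Big)_+=\big(tr_{ij}+ts_{ij}^2(r_{ij}-t)\big)_+.$$
By Lemma 1, the expected total cost is at most $\sum_{i,j}P_{ij}^2(1-g_{ij})$. We make two choices of $t$.

- Take $t=\theta/2$. The bound $g_{ij}\ge t(r_{ij}-t)$ holds both when $r_{ij}\ge t$ and when $r_{ij}<t$. By (10), some $J$ has cost at most $K(1-\theta^2/4)$.
- Take $t=1$. Then $1-g_{ij}=\min\{1,(1+s_{ij}^2)(1-r_{ij})\}\le5(1-r_{ij})$. This is clear if $s_{ij}\le2$, and otherwise it follows from $r_{ij}\le4/5$. By (10), some $J$ has cost at most $10K\epsilon$.

**Step 4: removing the extra center.** Merging two cells subtracts a rank-one projection from $\Pi_{\mathcal C}$. By (9), this raises the cost by at most 1. Also, a single cell already captures energy 1. Hence
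$$K-\mathbb K^*(\mathbf V_K)\ge\max\{1,\ K\theta^2/4-1\}\ge K\theta^2/8.$$
If $K\epsilon\ge1/20$, merging likewise gives $\mathbb K^*(\mathbf V_K)\le10K\epsilon+1\le30K\epsilon$.

Suppose that $K\epsilon<1/20$, and take the set $J$ found for $t=1$. Put
$$e_i=\min_{j\in J}|F_i-F_j|,\qquad\psi_i=(e_i-|F_i|)_+.$$
Then $e_i-\psi_i=\min\{e_i,|F_i|\}$, so $\|e-\psi\|^2\le10K\epsilon\le1/2$. On the support of $\psi$, we have $|F_i|=e_i-\psi_i$. Cauchy–Schwarz gives
$$\|\Pi\psi\|^2=\Big|\sum_id_i\psi_iF_i\Big|^2\le\|\psi\|^2\|e-\psi\|^2\le\tfrac12\|\psi\|^2.$$
Since $\psi_i$ is a 2-Lipschitz function of $F_i$, (8) now gives $\|\psi\|^2\le2\mathcal E(\psi)/\Lambda\le8K\epsilon$. Consequently,
$$\mathbb K^*(\mathbf V_K)\le\|e\|^2\le(\sqrt{10}+\sqrt8)^2K\epsilon\le36K\epsilon.\qquad\blacksquare$$

### B. Proof of Theorem 3(a)

The second claim was proved in Section IV-A. For the first, put $a=\theta_\Gamma^2/16$. By (3) and (9), some partition into at most $K$ cells has captured energy at least $2aK$. Each cell contributes at most 1. So at least $aK$ cells $S_j$ satisfy $\|\Pi\mathbf 1_{S_j}\|^2\ge a\,{\rm vol}(S_j)$.

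For these cells, let $g_j=e^{-\mathcal L/\lambda_K}\mathbf 1_{S_j}$. These functions are nonnegative, $\sum_jg_j\le1$, and
$$\sum_id_ig_j(i)={\rm vol}(S_j),\qquad\|g_j\|^2\ge\frac a8{\rm vol}(S_j),\qquad\mathcal E(g_j)\le\lambda_K{\rm vol}(S_j).$$
Set $\tau=a/32$. From $(g_j-\tau)_+^2\ge g_j^2-2\tau g_j$ we get $\|(g_j-\tau)_+\|^2\ge a\,{\rm vol}(S_j)/16$. Lemma 3 gives a nonempty set $T_j\subseteq\{g_j>\tau\}$ of conductance at most $\sqrt{32\lambda_K/a}$. Each node lies in at most $1/\tau$ of these sets.

Keep each $T_j$ independently with probability $\tau/4$. For a kept set, let $X_j$ be its part outside all other kept sets. Given that $T_j$ is kept, the expected volume of $T_j\setminus X_j$ is at most ${\rm vol}(T_j)/4$. By Markov's inequality, some outcome has at least $a\tau K/8$ kept sets with ${\rm vol}(X_j)\ge{\rm vol}(T_j)/2$.

For each of them, choose $Z_j$ with $X_j\subseteq Z_j\subseteq T_j$ that minimizes the cut, breaking ties by least volume. Its conductance is at most twice that of $T_j$. For $j\ne k$, the sets $Z_j\setminus Z_k$ and $Z_k\setminus Z_j$ are admissible in the respective minimizations. Counting edges shows that
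$${\rm cut}(Z_j\setminus Z_k)+{\rm cut}(Z_k\setminus Z_j)\le{\rm cut}(Z_j)+{\rm cut}(Z_k).$$
Both differences are thus minimizers, and the tie rule forces $Z_j\cap Z_k=\emptyset$. $\blacksquare$

### C. Proof of Theorem 3(b)

We follow Kun's scheme [13] of improving a smallest sparse set and removing it. Minimum-cut improvement also appears in [12], and the trimming step is in the style of [20]. We run the scheme on a resolvent graph and control each set separately, which gives the exact count.

Let $\varrho=\lambda_K/\Lambda$, which we may assume is below a small absolute constant. The matrix $\mathbf R=\Lambda(\Lambda\mathbf I+\mathcal L)^{-1}$ is a convex combination of powers of $\mathbf D^{-1}\mathbf A$. So $w_{ij}=d_iR_{ij}$ defines a weighted graph with the same degrees as $G$. Denote its energy by $\tilde{\mathcal E}$ and its cut function by $c$. Its frequencies are $\lambda_i/(\lambda_i+\Lambda)$, whence
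$$\tilde{\mathcal E}(f)\le\|f\|^2,\qquad\tilde{\mathcal E}(\Pi f)\le\varrho\|f\|^2,\qquad\|f-\Pi f\|^2\le2\tilde{\mathcal E}(f).\tag{11}$$

**Step 1: improving a set.** Given $T$, let $U$ minimize $c(U)+{\rm vol}(U\triangle T)/36$. We claim that, for an absolute constant $C_0$,
$${\rm vol}(U\triangle T)\le36\,c(T),\qquad c(U)\le C_0\varrho\,{\rm vol}(U).\tag{12}$$
The first bound follows by comparison with $T$.

For the second, put $b=\varrho\,{\rm vol}(U)$. Apply Lemma 2 in the resolvent graph to $U$ and $\Pi\mathbf 1_U$. By (11), it gives a set $U'$ with
$${\rm vol}(U'\triangle U)\le18c(U),\qquad c(U')\le18\sqrt{2c(U)b}+9b.$$
Minimality of $U$ gives $c(U)\le c(U')+c(U)/2$. Thus $c(U)\le36\sqrt{2c(U)b}+18b$, which implies (12).

**Step 2: extracting clusters.** Put $\nu=10^{-3}$ and $C_1=6C_0(1+4/\nu)$. We construct disjoint nonempty sets $B_1,B_2,\dots$ such that

1. $c(B_j)\le C_1\varrho\,{\rm vol}(B_j)$;
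2. $w(X,B_j\setminus X)\ge\frac\nu4{\rm vol}(X)$ whenever $X\subseteq B_j$ and ${\rm vol}(X)\le{\rm vol}(B_j)/2$.

Here $w(X,Y)$ is the total weight between $X$ and $Y$.

Let $Z$ be the set of nodes not yet covered. Stop if no nonempty $T\subseteq Z$ has $c(T)\le\nu\,{\rm vol}(T)$. Otherwise, choose such a set $T$ of least volume $v$. Step 1 gives $U$ with ${\rm vol}(U\triangle T)\le v/25$ and $c(U)\le2C_0\varrho v$.

Call an earlier set $B_j$ *light* if at most half its volume lies in $U$, and *heavy* otherwise. Properties 2 and 1 give, respectively,
$$\sum_{\rm light}{\rm vol}(U\cap B_j)\le\frac4\nu c(U),\qquad\sum_{\rm heavy}c(B_j)\le2C_1\varrho\,{\rm vol}(U\setminus T)\le\frac{2C_1\varrho v}{25}.$$
An edge leaving $U\cap Z$ either leaves $U$, or ends in $U\cap B_j$ for a light $B_j$, or enters a heavy $B_j$. Therefore
$$c(U\cap Z)\le\Big(1+\frac4\nu\Big)2C_0\varrho v+\frac{2C_1\varrho v}{25}\le\frac{C_1\varrho v}2.$$

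Let $B\subseteq U\cap Z$ minimize $c(B)+\frac\nu2{\rm vol}((U\cap Z)\setminus B)$. Comparison with $U\cap Z$ shows that $c(B)\le C_1\varrho v/2$. It also shows that the removed volume is at most $C_1\varrho v/\nu$, which is at most $v/4$ for small $\varrho$. So $v/2\le{\rm vol}(B)<2v$, and property 1 holds.

If $\emptyset\ne X\subseteq B$ and ${\rm vol}(X)\le{\rm vol}(B)/2<v$, then $c(X)>\nu\,{\rm vol}(X)$ by the choice of $T$. Minimality of $B$ gives $c(B\setminus X)-c(B)\ge-\frac\nu2{\rm vol}(X)$. Hence
$$2w(X,B\setminus X)=c(X)+c(B\setminus X)-c(B)\ge\tfrac\nu2{\rm vol}(X).$$
This is property 2. We add $B$ to the list and repeat.

**Step 3: there are at least $K$ clusters.** Suppose that the process stops with fewer. Then some nonzero $f=\Pi f$ has degree-weighted mean zero on every $B_j$.

Apply Lemma 3 within each $B_j$, turning outgoing edges into loops. By property 2,
$$\|f\mathbf 1_{Z^c}\|^2\le32\nu^{-2}\tilde{\mathcal E}(f).$$
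The stopping rule, Lemma 3 and (11) give
$$\|f\mathbf 1_Z\|^2\le2\nu^{-2}\tilde{\mathcal E}(f\mathbf 1_Z)\le4\nu^{-2}\big(\tilde{\mathcal E}(f)+\|f\mathbf 1_{Z^c}\|^2\big).$$
Together these yield $\|f\|^2\le C\tilde{\mathcal E}(f)\le C\varrho\|f\|^2$, which is impossible for small $\varrho$.

**Step 4: returning to $G$.** For $j\le K$, put $g_j=\mathbf R\mathbf 1_{B_j}$. Expansion in eigenvectors shows that
$$\|g_j-\mathbf 1_{B_j}\|^2+\mathcal E(g_j)/\Lambda=c(B_j).$$
Lemma 2, now applied in $G$, gives sets $S_j\subseteq\{g_j>1/2\}$ with
$${\rm vol}(S_j\triangle B_j)\le9c(B_j),\qquad{\rm cut}(S_j)\le(18\sqrt\Lambda+9\Lambda)\,c(B_j).$$
They are disjoint because $g_j\ge0$ and $\sum_jg_j\le1$. For small $\varrho$, property 1 gives ${\rm vol}(S_j)\ge{\rm vol}(B_j)/2$. Since $\Lambda\le2$, their conductances are at most $C\varrho\sqrt\Lambda=C\lambda_K/\sqrt\Lambda$.

Finally, $c(S_j)\le c(B_j)+{\rm vol}(S_j\triangle B_j)\le C\varrho\,{\rm vol}(S_j)$. For $f=\sum_ja_j\mathbf 1_{S_j}$, (11) gives
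$$\|f-\Pi f\|^2\le2\tilde{\mathcal E}(f)\le4\sum_ja_j^2c(S_j)\le C\varrho\|f\|^2.$$
The projections $\mathbf P$ and $\mathbf P_{\mathcal S}$ have equal rank, so $\|\mathbf P-\mathbf P_{\mathcal S}\|_2^2=\|(\mathbf I-\mathbf P)\mathbf P_{\mathcal S}\|_2^2\le C\varrho$. $\blacksquare$

### D. Proof of Theorem 4(a)

For a tuple $z=(\mathbf z_1,\dots,\mathbf z_K)$ in the unit ball of $\mathbb R^K$, define
$$\alpha(\mathbf X,z)=\Big(\frac1K\sum_i\max_k\langle\mathbf x_i^{\rm row},\mathbf z_k\rangle_+^2\Big)^{1/2},\qquad\alpha(\mathbf X)=\max_z\alpha(\mathbf X,z).$$
Then $\mathbb K^*_+(\mathbf X)=\|\mathbf X\|_{\rm F}^2-K\alpha(\mathbf X)^2$. The triangle inequality gives
$$\sqrt K\,|\alpha(\mathbf X,z)-\alpha(\mathbf X',z')|\le\|\mathbf X-\mathbf X'\|_{\rm F}+\|\mathbf X\|_{\rm F}\max_k|\mathbf z_k-\mathbf z_k'|.\tag{13}$$
Under $\mathcal T_0$, Theorem 1 gives $\alpha(\mathbf U_K)\ge\theta_\Gamma=\beta+2\xi$. Under $\mathcal T_1$, we have $\alpha(\mathbf U_K)\le\beta$. It thus suffices to prove $|\alpha(\widehat{\mathbf Q}_K)-\alpha(\mathbf U_K)|<\xi$. Put $\zeta=\xi/7$.

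**Node sampling.** Let $\mathbf B=\sqrt{N/n}\,\mathbf E_o\mathbf U_K$. Apply Lemma 4 to the outer products of the rows of $\sqrt N\mathbf U_K$. By H2, all singular values of $\mathbf B$ lie in $[1-\zeta,1+\zeta]$, except with probability $2Ke^{-n\zeta^2/(\mu K)}$.

For fixed $z$, $\alpha(\mathbf B,z)^2$ is a sample average of numbers in $[0,\mu]$, with mean $\alpha(\mathbf U_K,z)^2$. The unit ball has a $\zeta$-net of size at most $(3/\zeta)^K$. By Lemma 4 in dimension one, $|\alpha(\mathbf B,z)-\alpha(\mathbf U_K,z)|\le\zeta$ for all tuples from the net, except with probability $2(3/\zeta)^{K^2}e^{-n\zeta^2/\mu}$.

By (4), the two failure probabilities sum to at most $p/2$. Outside these events, (13) gives $|\alpha(\mathbf B)-\alpha(\mathbf U_K)|\le4\zeta$. The matrix $\mathbf Q=\mathbf B(\mathbf B^\top\mathbf B)^{-1/2}$ has orthonormal columns and $\|\mathbf Q-\mathbf B\|_{\rm F}\le\zeta\sqrt K$. Hence $|\alpha(\mathbf Q)-\alpha(\mathbf U_K)|\le5\zeta$.

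**Signal sampling.** Condition on such a node sample. The data matrix is
$$\mathbf Y=\mathbf E_o\mathbf U_K\,{\rm diag}(h_1,\dots,h_K)\,\mathbf G+\mathbf W.$$
Here $\mathbf G$ is a standard Gaussian $K\times M$ matrix. The columns of $\mathbf W$ are i.i.d. centered Gaussians with covariance at most $(\eta^2h_K^2+\sigma^2)\mathbf I$.

For $a\le b$, the singular values of a standard Gaussian $a\times b$ matrix lie within $\sqrt a+u$ of $\sqrt b$, except with probability $2e^{-u^2/2}$ [23]. So by (4), with probability at least $1-p/2$, the first term of $\mathbf Y$ has $K$th singular value at least
$$s=\tfrac14|h_K|\sqrt{nM/N},$$
and $\|\mathbf W\|_2\le2(\eta^2h_K^2+\sigma^2)^{1/2}(\sqrt M+\sqrt n)$. By (5), the latter is at most $\zeta s/3$.

The columns of $\widehat{\mathbf Q}_K$ are left singular vectors of $\mathbf Y$, with singular values at least $s-\|\mathbf W\|_2$. Since $\mathbf I-\mathbf Q\mathbf Q^\top$ annihilates the first term of $\mathbf Y$,
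$$\|(\mathbf I-\mathbf Q\mathbf Q^\top)\widehat{\mathbf Q}_K\|_2\le\frac{\|\mathbf W\|_2}{s-\|\mathbf W\|_2}\le\frac\zeta2.$$
Aligning principal vectors gives an orthogonal $\mathbf O$ with $\|\widehat{\mathbf Q}_K-\mathbf Q\mathbf O\|_{\rm F}\le\zeta\sqrt K$. By (13), $|\alpha(\widehat{\mathbf Q}_K)-\alpha(\mathbf U_K)|\le6\zeta<\xi$. $\blacksquare$

### Technical Lemmas

The first lemma can also be deduced from the Palm coupling for determinantal processes [19]. We give a direct proof.

**Lemma 1.** *For a node set $B$, let $\mathbf V_{[B]}$ consist of the rows of $\mathbf V_K$ indexed by $B$. Draw a $K$-element set $J$ with probability $\det(\mathbf V_{[J]})^2$. Then, for every $i$ and all $g_1,\dots,g_N\ge0$,*
$$P_{ii}\,\mathbb E\max_{j\in J}g_j\ge\sum_jP_{ij}^2g_j.$$

*Proof.* By Cauchy–Binet, the probabilities sum to one, and
$$\mathbb P(J\cap B=\emptyset)=\det\big(\mathbf I-\mathbf V_{[B]}^\top\mathbf V_{[B]}\big).$$
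The matrix on the right has eigenvalues in $[0,1]$. Its determinant is therefore at most its quadratic form at any unit vector. Taking $\mathbf v_i^{\rm row}/\sqrt{P_{ii}}$ gives
$$\mathbb P(J\cap B\ne\emptyset)\ge\sum_{j\in B}P_{ij}^2/P_{ii}.$$
Apply this to $B=\{j:g_j>u\}$ and integrate over $u>0$. $\blacksquare$

The next lemma is a two-level form of the rounding argument in [11].

**Lemma 2.** *In any weighted graph, suppose that $\|f-\mathbf 1_T\|^2\le a$ and $\mathcal E(f)\le b$. Then, for some $u\in(1/2,2/3)$, the set $U=\{f>u\}$ satisfies*
$${\rm vol}(U\triangle T)\le9a,\qquad{\rm cut}(U)\le18\sqrt{ab}+9b.$$

*Proof.* Call a node bad if $|f-\mathbf 1_T|>1/3$ there. The bad nodes have volume at most $9a$ and contain $U\triangle T$ for every such $u$. A cut edge between two good nodes has $|f_i-f_j|\ge1/3$, so these edges have total weight at most $9b$.

For uniform $u$, an edge is cut with probability at most $6|f_i-f_j|$. By Cauchy–Schwarz, the edges touching bad nodes contribute at most $6\sqrt{9ab}$ in expectation. $\blacksquare$

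The remaining two lemmas are standard.

**Lemma 3** (Cheeger's inequality; see [10]). *In any weighted graph, the support of a nonzero $f$ contains a nonempty set of conductance at most $\sqrt{2\mathcal E(f)}/\|f\|$. If all nonempty sets of at most half the total volume have conductance at least $\phi>0$, then $\|f\|^2\le2\phi^{-2}\mathcal E(f)$ whenever $\sum_id_if_i=0$.*

**Lemma 4** (matrix Chernoff bound [22]). *Let $\mathbf X_1,\dots,\mathbf X_N$ be positive semidefinite $k\times k$ matrices of norm at most $b$, with average $s\mathbf I$. Let $\bar{\mathbf X}$ be the average of $n$ of them, drawn uniformly without replacement. Then*
$$\mathbb P\big(\|\bar{\mathbf X}^{1/2}-\sqrt s\,\mathbf I\|_2>\zeta\big)\le2k\,e^{-n\zeta^2/b}.$$

*Proof.* The case $s=0$ is trivial. Otherwise, [22, Theorem 2.2] bounds the probability that the largest eigenvalue is at least $x\ge s$, or that the smallest is at most $x\in(0,s]$, in each case by
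$$k\exp\Big(-\frac nb\big(x\log\tfrac xs-x+s\big)\Big).$$
Now use $x\log(x/s)-x+s\ge(\sqrt x-\sqrt s)^2$, which follows from $\log y\le y-1$ at $y=\sqrt{s/x}$. $\blacksquare$
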